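\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Rpt}{\mathcal{R}_{\mathrm{pt}}}
\newcommand{\conf}{\operatorname{conf}}

\title{What Makes Offline Model-Based Optimization Learnable:\\
A Characterization, and a Quadratic Limit on the Gain from Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Offline model-based optimization (MBO) must choose a design from a fixed dataset. Its theory so far consists mostly of sufficient conditions and of impossibility results for particular classes. We give a necessary and sufficient condition. The class of objectives is arbitrary, labels may be noisy or exact, and the distribution of the logged designs may be unknown and depend on the objective. We define a number $D$ from the laws of single records. Up to a logarithmic factor and a slack in accuracy, ranking near-optimal designs above suboptimal ones takes between $\sqrt D$ and $D$ records, and both ends occur. The same holds for finding a near-optimal design, up to a term in the VC dimension of the near-optimal sets. We then determine how much ranking can gain over pointwise learning. Whatever any learner achieves with $n$ records, a learner relying only on uniform convergence of single-record averages achieves with about $n^2$, and one pairwise statistic shows that the square is necessary. For data laws with bounded densities, we obtain a combinatorial dimension: a problem is hard exactly when it contains exponentially many conflicts with nearly orthogonal differences. Finally, an optimizer can escape these lower bounds only by memorizing individual records, and we show that this does happen.
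\end{abstract}

\section{Introduction}

Offline model-based optimization (MBO) asks for a good design when the objective can no longer be queried and only a log of earlier evaluations remains \citep{trabucco}. The same problem is known in theoretical computer science as optimization from samples \citep{brs}. The usual method fits a surrogate to the log by regression and then searches the surrogate.

\citet{tan} found empirically that surrogates trained with ranking losses work better. To explain this, \citet{lyu} introduced the probability that a surrogate fails to place a near-optimal design above a suboptimal one. They bound this error by the training error, a Rademacher term, and a distance between the data and the near-optimal designs. \citet{qian} give another sufficient condition, namely accuracy along the optimizer's trajectory. On the negative side, \citet{brs} exhibit classes that can be learned and optimized, but not optimized from samples.

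Two questions behind this work remain open. Which offline problems are learnable? And how many records can ranking save over pointwise learning? Upper bounds alone answer neither. The classical characterizations by distances between distributions need convexity or small metric entropy \citep{lecam,birge}, and the polynomially tight characterization of decision making by \citet{chen} also needs convexity. We answer both questions without either assumption.
\begin{itemize}
\item We characterize the sample complexity of every offline ranking problem up to a square and a logarithmic factor (Theorem~\ref{thm:char}). The result covers optimization whenever the near-optimal sets have small VC dimension.
\item We prove that no learner, whether pairwise, listwise or of any other form, gains more than a square over pointwise learning, and that a pairwise statistic attains this gain (Theorems~\ref{thm:pt} and~\ref{thm:tight}).
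\item For bounded densities, we characterize polynomial learnability by a combinatorial dimension that involves only inner products (Theorem~\ref{thm:dim}). A simple method, contrast matching, gives the upper bound.
\item We show that optimization can be far easier than ranking, and that it can escape our lower bounds only by memorizing records (Theorems~\ref{thm:memo} and~\ref{thm:infl}).
\end{itemize}

The closest earlier result is due to \citet{fg}. For laws with densities at most $b$, they estimate a bounded function of $n$ records from $\tilde O(b^{n-1}n^3)$ statistical queries of tolerance $\Theta(1/n)$. Answering that many queries by a union bound costs order $n^3\log b$ records, so a polynomial simulation is implicit in their work. We use their idea of freezing all records but one and drawing the frozen records from a reference law. We add a variance bound, which gives the optimal exponent, and we turn the simulation into two-sided characterizations. Our dimension is modeled on the statistical query dimension of \citet{bfjkmr}. We apply it to differences of instances and on a logarithmic scale, where it governs the sample size of \emph{unrestricted} learners. A quadratic gap between testing and estimation is known for particular classes \citep{paninski,gp}, and our extremal example is of that type.

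\section{Preliminary}

\paragraph{Problem setting:}
Let $\X$ be a finite design space with $|\X|\ge2$. Let $\Z$ be a finite set of possible records, typically pairs of a design and a label. An \emph{instance} $\theta$ consists of an objective $f_\theta:\X\to\mathbb R$ and a law $P_\theta$ on $\Z$. A \emph{problem} is any set $\Theta$ of instances. The learner knows $\Theta$ and receives $n$ independent records from $P_\theta$. The near-optimal set is $\X_\varepsilon(\theta)=\{x: f_\theta(x)\ge\max f_\theta-\varepsilon\}$. We write $Pg=\sum_zP(z)g(z)$, and $\widehat P_m$ for the empirical law of $m$ records.

\paragraph{Tasks:}
A task has a finite set of outputs $a$ and a loss $L(\theta,a)\in[0,1]$, extended linearly to random outputs. Two tasks concern us most.

(i) \emph{Ranking.} The output is a surrogate $h:\X\to\mathbb R$, identified with the weak order it induces, and
\[
L(\theta,h)=\Pr_{(x,x')\sim Q_\theta}\big[h(x)\le h(x')\big].
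\]
The pair distributions $Q_\theta$ are arbitrary. Drawing $x$ from $\X_\varepsilon(\theta)$ and $x'$ from its complement gives the error of \citet{lyu}.

(ii) \emph{Optimization.} The output is a design, and $L(\theta,x)=\mathbf 1\{x\notin\X_\varepsilon(\theta)\}$.

The minimax risk over all randomized learners $A$ is
\[
\R(n)=\min_A\ \sup_{\theta\in\Theta}\ \E_{S\sim P_\theta^n}L(\theta,A(S)).
\]

\paragraph{Size parameters:}
Fix a law $\nu$ of full support on $\Z$ and a number $b$ with $P_\theta\le b\nu$ for all $\theta$. One can always take $b=|\Z|$. If the design distribution is known, the number of label values suffices. Also fix functions $\ell_1,\dots,\ell_J$ from outputs to $[0,1]$ such that each $L(\theta,\cdot)$ is a convex combination of them. For ranking, $J=|\X|^2$ always suffices. For optimization, $J$ can be the number of distinct near-optimal sets. If these sets have VC dimension $v$, then $\log J\le v\log(|\X|+1)$ by Sauer's lemma. Put
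\[
B_n=2n\log b+\log(4J).
\]

\paragraph{Pointwise learning:}
For a class $\G$ of functions on $\Z$ and a signed measure $\xi$, let $\|\xi\|_\G=\sup_{g\in\G}|\xi g|$. Consider a rule $F$ that maps laws on $\Z$ to random outputs and is applied to $\widehat P_m$. A \emph{pointwise certificate} for $F$ is a number $\delta\ge0$ and classes $\G_\theta$ such that
\begin{equation}\label{eq:cert}
L(\theta,F(M))\le\delta+\|M-P_\theta\|_{\G_\theta}\qquad\text{for all $\theta\in\Theta$ and all laws $M$ on $\Z$.}
\end{equation}
Let $\Rpt(m)$ be the infimum of $\delta+\sup_\theta\E\|\widehat P_m-P_\theta\|_{\G_\theta}$ over all rules and certificates. Clearly $\R(m)\le\Rpt(m)$.

Inequality~\eqref{eq:cert} is the form that a uniform convergence analysis of regression takes. A minimizer of the empirical squared loss, or of any other single-record loss, has excess risk at most twice the uniform deviation of the loss class. Letting $\G_\theta$ depend on $\theta$ also admits localized analyses.

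\section{Theoretical Results}

We first characterize learnability, then compare pointwise learners with all others, and then express the characterization as a dimension. The last subsection treats memorization. Throughout, $\delta\ge0$ and $\eta\in(0,1]$. All proofs are in Appendix~\ref{app}.

\subsection{Learnability of Offline MBO}

Two instances are hard to tell apart when their laws are close. Two large sets of instances can be hard to tell apart even when every pair is far apart, because the differences point in too many directions. One definition covers both cases.

\begin{definition}
A finitely supported random pair $(\theta,\theta')$ is \emph{$m$-confusing} if
\[
\E\exp\Big((P_\theta-P_{\theta'})g-\frac1m(P_\theta+P_{\theta'})g^2\Big)\le2\qquad\text{for every }g:\Z\to\mathbb R .
\]
For $\C\subseteq\Theta^2$, let $\conf(\C)$ be the supremum of the $m>0$ for which some $m$-confusing pair takes values in $\C$, with $\conf(\emptyset)=0$.
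\end{definition}

In words, along every fixed direction the difference $P_\theta-P_{\theta'}$ has the tails of the sampling error of $m$ records. The definition involves only the laws of single records.

\begin{definition}
A \emph{plan} $\pi$ assigns a random output $\pi(\theta')$ to each instance $\theta'$. Its \emph{conflicts} are the pairs in
\[
\C_\delta(\pi)=\{(\theta,\theta'):L(\theta,\pi(\theta'))>\delta\}.
\]
The \emph{confusion number} of the problem is $D(\delta)=\inf_\pi\conf(\C_\delta(\pi))$.
\end{definition}

A plan says what to do if one believes $\theta'$, and a conflict is a case where that belief does harm. For example, in optimization with one near-optimal design per instance and $\delta<1/2$, the best plan outputs that design. The conflicts are then the pairs with different maximizers.

Our lower bounds on sample size in terms of $D$ rest on the next lemma. It says that an arbitrary learner senses a change of the data law only through a fixed family of single-record functions of small variance.

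\begin{lemma}\label{lem:rep}
Let $A$ be a learner that uses $n$ records, and let $r_\theta(M)=\E_{S\sim M^n}L(\theta,A(S))$. Put $V=n$ and $\Lambda=Jb^{2n}$. There are finitely many functions $g_w:\Z\to[-V,V]$, a distribution $\lambda_0$ on their indices, and a distribution $\lambda_{\theta,M}$ for each $\theta$ and each law $M\le b\nu$, such that
\[
\lambda_{\theta,M}\le\Lambda\lambda_0,\qquad \E_{w\sim\lambda_{\theta,M}}Mg_w^2\le V .
\]
Moreover, for all laws $P,P'\le b\nu$, with $M_t=tP+(1-t)P'$,
\begin{equation}\label{eq:rep}
|r_\theta(P)-r_\theta(P')|\le\int_0^1\E_{w\sim\lambda_{\theta,M_t}}\big|(P-P')g_w\big|\,dt .
\end{equation}
\end{lemma}

Replacing the records one at a time would give the variance bound $n^2$. We obtain $n$ by first averaging the learner over subsamples.

\begin{theorem}\label{thm:char}
For every problem and every task:
\begin{enumerate}
\item[(i)] if $s\ge1$ and $n>sD(\delta)$, then $\R(n)\le\delta+2^{-s}$;
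\item[(ii)] if $\R(n)\le\delta$, then $D(\delta+\eta)\le32\,nB_n/\eta^2$.
\end{enumerate}
\end{theorem}

\begin{remark}
For ranking, $nB_n=O(n^2\log(|\X||\Z|))$. Up to this logarithm and the slack in accuracy, the sample complexity therefore lies between $\sqrt D$ and $D$. Theorem~\ref{thm:tight} attains the lower end. The upper end is the classical case. For a fixed pair, maximizing over $g$ gives $\conf=4\log2/\chi(P,P')$, where $\chi(P,P')=\sum_z(P(z)-P'(z))^2/(P(z)+P'(z))$. This is the order of the sample size needed to test $P$ against $P'$. If the pairs of laws in $\C$ form a convex set, Jensen's inequality shows that fixed pairs determine $\conf(\C)$, as in the theory of \citet{lecam} and \citet{birge}. Random pairs are what nonconvex problems add.
\end{remark}

\subsection{Ranking Is at Most Quadratically Better than Pointwise Learning}

The functions in Lemma~\ref{lem:rep} can also be used to fit a surrogate instance. Running the original learner on synthetic records from that instance gives the following bound.

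\begin{theorem}\label{thm:pt}
For every problem, every task, and all $m,n\ge1$,
\[
\Rpt(m)\le\R(n)+23\sqrt{nB_n/m}.
\]
\end{theorem}

The exponent in Theorems~\ref{thm:char} and~\ref{thm:pt} cannot be improved, even when there are only two candidate designs.

\begin{theorem}\label{thm:tight}
For every $N\ge2$ there is a problem with a known design distribution, binary labels, $b\le2$ and $J=2$ in which, for both ranking and optimization:
\begin{enumerate}
\item[(i)] thresholding one pairwise statistic has risk at most $2592N/n^2$ for $2\le n\le N$;
\item[(ii)] $\Rpt(m)\ge1/2$ for all $m\le N$;
\item[(iii)] $D(\delta)\ge N$ for all $\delta<1/2$.
\end{enumerate}
\end{theorem}

\begin{remark}
\citet{lyu} argue for ranking by comparing two upper bounds. Theorem~\ref{thm:tight} is a separation from \emph{every} pointwise certificate: comparing records in pairs needs $O(\sqrt N)$ records where pointwise learning needs more than $N$. Theorem~\ref{thm:pt} shows that no problem and no training objective gives a larger exponent. Both statements concern the best method of each kind. Squared loss on a prescribed hypothesis class can be worse than $\Rpt$, and the statistic in Theorem~\ref{thm:tight} counts label agreements rather than misordered scores.
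\end{remark}

\subsection{A Combinatorial Dimension for Offline MBO}

When $b$ is moderate, the obstruction to learning can be read from inner products. Let $p_\theta=dP_\theta/d\nu$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\nu)$. Let $\alpha\in[0,1]$ satisfy $p_\theta\ge\alpha$ for all $\theta$. The value $\alpha=0$ is allowed.

The main example has a known design distribution $\mu$ and labels $y=\pm1$ with $\E[y\mid x]=f_\theta(x)$. With $\nu=\mu\otimes\mathrm{Unif}\{\pm1\}$ we have $p_\theta=1+yf_\theta(x)$. Inner products between differences of densities are then the $L^2(\mu)$ inner products between differences of objectives.

\begin{definition}
For $\C\subseteq\Theta^2$, let $\dim(\C)$ be the supremum of the integers $k\ge1$ for which there are $2^k$ pairs $(\theta_i,\theta_i')\in\C$, repetitions allowed, whose differences $\Delta_i=p_{\theta_i}-p_{\theta_i'}$ satisfy
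\[
|\langle\Delta_i,\Delta_j\rangle|\le1/k\qquad\text{for all }i\ne j .
\]
Set $\dim(\emptyset)=0$. The \emph{conflict dimension} is $d(\delta)=\min_\pi\dim(\C_\delta(\pi))$.
\end{definition}

\begin{theorem}\label{thm:dim}
For every problem and every task:
\begin{enumerate}
\item[(i)] if $k=d(\delta)+1$ and $n\ge8b^2k^2\log(2^{k+1}/\eta)$, then $\R(n)\le\delta+\eta$;
\item[(ii)] if $\R(n)\le\delta$, then $d(\delta+\eta)\le8\min\{n/\alpha,\,n^2\}/\eta^2+6n\log_2b+2\log_2J$.
\end{enumerate}
\end{theorem}

In the main example with $|f_\theta|\le1/2$ on the support of $\mu$, and at fixed slack $\eta$, ranking thus needs $\Omega(d)-O(\log|\X|)$ records, and $O(d^3)$ suffice. Theorems~\ref{thm:char}, \ref{thm:pt} and~\ref{thm:dim} immediately give the following equivalence.

\begin{corollary}\label{cor}
Consider problems indexed by a size $q$, with $\log b$ and $\log J$ at most polynomial in $q$. The following are equivalent, where $\delta$ ranges over $(0,1)$:
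\begin{enumerate}
\item[(i)] $\R(n)\le\delta$ for some $n\le\mathrm{poly}(q,1/\delta)$;
\item[(ii)] $\Rpt(m)\le\delta$ for some $m\le\mathrm{poly}(q,1/\delta)$;
\item[(iii)] $D(\delta)\le\mathrm{poly}(q,1/\delta)$.
\end{enumerate}
If $b\le\mathrm{poly}(q)$, they are also equivalent to $d(\delta)\le\mathrm{poly}(q,1/\delta)$.
\end{corollary}

\begin{remark}
For ranking, the hypothesis of Corollary~\ref{cor} holds whenever designs and records have polynomial bit length. No metric on $\X$ appears. The distance from the near-optimal designs to the data matters only insofar as it creates conflicts.
\end{remark}

\begin{remark}
Every composite hypothesis test is a task with $J=2$. In particular, consider testing a property of Boolean functions from uniform samples, and let $d$ be the dimension of the set of pairs of a function with the property and a function far from it. The sample complexity lies between $\Omega(\sqrt d)$ and $O(d^3)$. The structural characterization of \citet{by} has a doubly exponential gap. The testing dimension of \citet{bbby} and the consistency counters of \citet{dt} are tight up to constants, but they are defined through entire datasets.
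\end{remark}

\subsection{Memorization in Offline MBO}

For optimization, our lower bounds weaken when the near-optimal sets have large VC dimension. This is unavoidable, because an optimizer can copy a record into its output.

\begin{theorem}\label{thm:memo}
For every $N$ there are two problems on $46N$ designs, with exact binary labels, a common index set $\Theta$ and a common design distribution $\mu$, that have the same near-optimal sets and the same inner products $\langle f_\theta,f_{\theta'}\rangle_{L^2(\mu)}$, and such that:
\begin{enumerate}
\item[(i)] in the first, optimization has $\R(1)\le1/32$, while ranking near-optimal against suboptimal candidates has $\R(n)\ge1/2-(n+1)/N$;
\item[(ii)] in the second, optimization has $\R(n)\ge0.3$ for all $n\le\sqrt N/3$.
\end{enumerate}
\end{theorem}

Say that an optimizer has \emph{influence} at most $K$ if $\Pr[A(S)=x]\le K\Pr[A(S')=x]$ for every design $x$ and all datasets $S,S'$ that differ in one record. This is differential privacy with parameter $\log K$ \citep{dmns}, but here $K$ may be polynomially large.

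\begin{theorem}\label{thm:infl}
Suppose that an optimizer with $n$ records has worst-case risk at most $\delta$ and influence at most $K$. Put $V=8Kn\log|\X|$ and $B=2n\log b+\log(4|\X|)$. Then, whatever the near-optimal sets are,
\[
D(\delta+\eta)\le32VB/\eta^2,\qquad\Rpt(m)\le\delta+23\sqrt{VB/m}.
\]
\end{theorem}

\begin{remark}
By Theorem~\ref{thm:memo}, optimization is not equivalent to ranking in general. Nor can any function of the inner products and the near-optimal sets determine its sample complexity. Theorem~\ref{thm:infl} identifies the reason. If $D$ is superpolynomial, an optimizer that succeeds with polynomially many records must let one record multiply the probability of some design by a superpolynomial factor.
\end{remark}

\section{Contrast Matching}\label{sec:method}

\paragraph{Motivation.}
A surrogate need not be close to the true objective. It only has to avoid being in conflict with it. The following method ensures this and gives Theorem~\ref{thm:dim}(i). It is a minimum distance method in the spirit of \citet{yatracos}, with a greedy choice of test functions as in \citet{bfjkmr}.

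\paragraph{Contrast construction.}
Fix a plan $\pi$ and an integer $k>\dim(\C_\delta(\pi))$. Start with an empty list. While some conflict has a difference $\Delta$ with $|\langle\Delta,\Delta_i\rangle|\le1/k$ for all listed $\Delta_i$, append $\Delta$. We call the listed functions \emph{contrasts}. This step uses no data.

\paragraph{Surrogate learning.}
Choose any $\hat\theta\in\Theta$ with $|P_{\hat\theta}\Delta_i-\widehat P_n\Delta_i|\le1/(2k)$ for every contrast. If there is none, choose $\hat\theta$ arbitrarily.

\paragraph{Decision.}
Output $\pi(\hat\theta)$.

\section{Discussion and Future Work}

\paragraph{The remaining gap.}
Our characterizations are tight up to polynomials, not constants. Theorem~\ref{thm:tight} shows that the square is inherent in $D$ and in pointwise certificates. We do not know the worst-case overhead of certificates built from functions of $k$ records when $k\ge2$. It is natural to ask whether it is $n^{1+1/k}$.

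\paragraph{Computation.}
All results concern the number of records. The learners may use exponentially many test functions, and we make no claim about running time or benchmark performance.

\paragraph{Memorizing optimizers.}
We do not characterize optimization when the influence and the VC dimension of the near-optimal sets are both superpolynomial. By Theorem~\ref{thm:memo}, such a characterization must use more than inner products.

\section{Conclusion}

An offline ranking problem is polynomially learnable exactly when its confusion number is polynomial, and exactly when a pointwise method can learn it. The same holds for optimization when the near-optimal sets have polynomial VC dimension. Methods that compare records can save a square in sample size over pointwise methods, and up to logarithmic factors they can save more only by memorizing.

\appendix
\section{Proofs}\label{app}

Given a learner $A$ with $n$ records, its \emph{simulation plan} $\pi_A(\theta')$ runs $A$ on $n$ synthetic records from $P_{\theta'}$. Thus $L(\theta,\pi_A(\theta'))=r_\theta(P_{\theta'})$. If $A$ has worst-case risk at most $\delta$, then
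\begin{equation}\label{eq:gap}
(\theta,\theta')\in\C_{\delta+\eta}(\pi_A)\quad\Longrightarrow\quad r_\theta(P_{\theta'})-r_\theta(P_\theta)>\eta .
\end{equation}
We write $\tau_t=\min\{t,1-t\}$. Then $M_t\ge\tau_t(P+P')$ and $\int_0^1\tau_t^{-1/2}dt=2\sqrt2$. We also write $B=\log(4\Lambda)$, which equals $B_n$ when $\Lambda=Jb^{2n}$.

\subsection{Proof of Lemma~\ref{lem:rep}}

\textbf{Step 1: Averaging over subsamples.}
Let $T:\Z^n\to[0,1]$ and $\phi(M)=\E_{M^n}T$. For $N\ge n$, let $U_N(z_1,\dots,z_N)$ be the average of $T(z_{i_1},\dots,z_{i_n})$ over all ordered choices of $n$ distinct indices. Then $U_N$ is symmetric and $\E_{M^N}U_N=\phi(M)$. For $n<N\le2n$ and $u\in\Z^{N-1}$, define
\[
g_{N,u}(z)=N\big(U_N(u,z)-U_{N-1}(u)\big).
\]
A fraction $n/N$ of the choices use the last index, so
\begin{equation}\label{eq:split}
U_N(u,z)=\Big(1-\frac nN\Big)U_{N-1}(u)+\frac nN\,W(u,z),
\end{equation}
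where $W\in[0,1]$ is the average over those choices. Hence $|g_{N,u}|\le n$.

\textbf{Step 2: The derivative.}
Differentiate $\phi(M_t)=\E_{M_t^N}U_N$ and use symmetry. Since $P-P'$ has total mass zero, subtracting the constant $U_{N-1}(u)$ changes nothing. For each $N$ we get
\begin{equation}\label{eq:deriv}
\frac d{dt}\phi(M_t)=\E_{u\sim M_t^{N-1}}(P-P')g_{N,u}.
\end{equation}

\textbf{Step 3: The variance.}
We use the reverse martingale property of U-statistics. The symmetric function $U_N$ is the average of the $N$ values of $U_{N-1}$ obtained by deleting one record. Under $M^N$ this gives $\E[U_NU_{N-1}]=\E U_N^2$, and so $\E(U_N-U_{N-1})^2=\E U_{N-1}^2-\E U_N^2$. The sum over $N$ telescopes:
\[
\frac1n\sum_{N=n+1}^{2n}\E_{u\sim M^{N-1}}Mg_{N,u}^2\le4n\big(\E U_n^2-\E U_{2n}^2\big)\le4n\operatorname{Var}(U_n)\le n .
\]

\textbf{Step 4: The family.}
Apply Steps 1--3 to each $T_j(S)=\E[\ell_j(A(S))\mid S]$, with mean $\phi_j$, and index the resulting functions by $w=(j,N,u)$. Write $L(\theta,\cdot)=\sum_jq_\theta(j)\ell_j$, so that $r_\theta=\sum_jq_\theta(j)\phi_j$. Under $\lambda_{\theta,M}$, draw $j\sim q_\theta$, draw $N$ uniformly from $\{n+1,\dots,2n\}$, and draw $u\sim M^{N-1}$. Under $\lambda_0$, draw $j$ and $N$ uniformly and $u\sim\nu^{N-1}$. Then $\lambda_{\theta,M}\le Jb^{2n}\lambda_0$. Step 3 gives the variance bound. Averaging~\eqref{eq:deriv} over $j$ and $N$ and integrating in $t$ gives~\eqref{eq:rep}.\qed

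\subsection{Proof of Theorem~\ref{thm:char}}

Write $P=P_\theta$, $P'=P_{\theta'}$, and $X_m(g)=(P-P')g-(P+P')g^2/m$.

\textbf{Step 1: A posterior draw gives a confusing pair.}
Draw $\theta$ from a finitely supported prior, then $S=(z_1,\dots,z_n)\sim P_\theta^n$, and then $\theta'$ from the posterior given $S$. The pairs $(\theta,S)$ and $(\theta',S)$ have the same law. Following \citet{catoni}, let $\psi(u)=\log(1+u+u^2/2)$. Since $(1+u+u^2/2)(1-u+u^2/2)=1+u^4/4\ge1$, we have $e^{-\psi(u)}\le1-u+u^2/2$. For a fixed $g$, put $\Psi=\sum_i\psi(2g(z_i)/n)$. Conditioning on $\theta$ and on $\theta'$ respectively, and using $1+u\le e^u$, we obtain
\[
\E\exp\Big(2Pg-\frac2nPg^2-\Psi\Big)\le1,\qquad\E\exp\Big(\Psi-2P'g-\frac2nP'g^2\Big)\le1 .
\]
The average of the two exponents is $X_n(g)$. By Cauchy--Schwarz, $\E e^{X_n(g)}\le1$.

\textbf{Step 2: Part (i).}
Choose a plan $\pi$ such that $\C=\C_\delta(\pi)$ has $\conf(\C)<n/s$. Suppose that $\Pr[(\theta,\theta')\in\C]>2^{-s}$. Since $X_{n/s}(g)=X_n(sg)/s$, Jensen's inequality and Step 1 give, for every $g$,
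\[
\E\big[e^{X_{n/s}(g)}\mid\C\big]\le\big(\E\big[e^{X_n(sg)}\mid\C\big]\big)^{1/s}\le2 .
\]
The conditioned pair would be $(n/s)$-confusing, a contradiction. So the learner that outputs $\pi(\theta')$ has Bayes risk at most $\delta+2^{-s}$.

This holds for every finitely supported prior. By von Neumann's minimax theorem, every finite subset of $\Theta$ admits a learner whose risk on it is at most $\delta+2^{-s}$. Randomized learners form a compact set on which each risk is continuous. By the finite intersection property, one learner works for all of $\Theta$.

\textbf{Step 3: Part (ii).}
Let $A$ have risk at most $\delta$, and let $(\theta,\theta')$ be an $m$-confusing pair in $\C_{\delta+\eta}(\pi_A)$. Fix $t\in(0,1)$ and $c>0$. Given the pair, draw $w\sim\lambda_{\theta,M_t}$, and put
\[
Y=c\,|(P-P')g_w|-\frac{c^2}m(P+P')g_w^2 .
\]
Then $e^Y\le e^{X_m(cg_w)}+e^{X_m(-cg_w)}$. The distribution $\lambda_0$ does not depend on the pair, so
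\[
e^{\E Y}\le\E e^Y\le\Lambda\,\E_{w\sim\lambda_0}\E_{\theta,\theta'}\big[e^{X_m(cg_w)}+e^{X_m(-cg_w)}\big]\le4\Lambda=e^B .
\]
Also $\E(P+P')g_w^2\le V/\tau_t$. Hence $\E|(P-P')g_w|\le B/c+cV/(\tau_tm)$, and the best $c$ makes the right side $2\sqrt{VB/(\tau_tm)}$. Integrating in $t$ and using~\eqref{eq:rep} and~\eqref{eq:gap} gives $\eta\le4\sqrt2\sqrt{VB/m}$. That is, $m\le32VB/\eta^2$.\qed

\subsection{Proof of Theorem~\ref{thm:pt}}

Let $A$ have risk at most $\delta=\R(n)$, and apply Lemma~\ref{lem:rep}. Since $\Rpt\le1$, we may assume $m\ge VB$.

\textbf{Step 1: The classes.}
Call $(\tau,\lambda)$ \emph{admissible for $\theta$} if $0<\tau\le1$, $\lambda$ is a distribution with $\lambda\le\Lambda\lambda_0$, and $\tau\,\E_{w\sim\lambda}P_\theta g_w^2\le V$. Define
\[
\|\xi\|_\theta=\sup\big\{\sqrt\tau\,\E_{w\sim\lambda}|\xi g_w|:(\tau,\lambda)\text{ admissible for }\theta\big\}.
\]
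This is $\|\xi\|_\G$ for the class $\G$ of functions $\sqrt\tau\,\E_{w\sim\lambda}[\sigma_wg_w]$ with arbitrary signs $\sigma_w$.

\textbf{Step 2: The certificate.}
Take $P=P_\theta$ and $P'=P_{\theta'}$. For $0<t<1$, the pair $(\tau_t,\lambda_{\theta,M_t})$ is admissible for both $\theta$ and $\theta'$. By~\eqref{eq:rep} and the triangle inequality, every law $M$ satisfies
\[
|r_\theta(P_\theta)-r_\theta(P_{\theta'})|\le2\sqrt2\,\big(\|M-P_\theta\|_\theta+\|M-P_{\theta'}\|_{\theta'}\big).
\]
Fix $\zeta>0$. Let $\hat\theta(M)$ minimize $\|M-P_{\theta'}\|_{\theta'}$ over $\theta'$ to within $\zeta$, and put $F(M)=\pi_A(\hat\theta(M))$. Then
\begin{equation}\label{eq:cert2}
L(\theta,F(M))\le\delta+2\sqrt2\,\zeta+4\sqrt2\,\|M-P_\theta\|_\theta ,
\end{equation}
which is a pointwise certificate.

\textbf{Step 3: Uniform convergence.}
Fix $\theta$ and put $\xi=\widehat P_m-P_\theta$. Since $|g_w-P_\theta g_w|\le2V$, Bernstein's inequality \citep[Theorem 2.10]{blm} shows that, for each $u>0$, the bound
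\[
|\xi g_w|\le\sqrt{2u\,P_\theta g_w^2/m}+Vu/m
\]
fails with probability at most $2e^{-u}$. Let $u_w\ge0$ be the smallest $u$ for which it holds. Then $\E e^{u_w/2}\le1+\int_0^\infty e^{-u/2}du=3$. Let $\Gamma$ be the supremum of $\E_{w\sim\lambda}u_w$ over distributions $\lambda\le\Lambda\lambda_0$. Jensen's inequality gives $e^{\Gamma/2}\le\Lambda\,\E_{w\sim\lambda_0}e^{u_w/2}$, and then $\E\Gamma\le2\log(3\Lambda)\le2B$.

By Cauchy--Schwarz in $w$ and admissibility, $\|\xi\|_\theta\le\sqrt{2V\Gamma/m}+V\Gamma/m$. Therefore
\[
\E\|\xi\|_\theta\le2\sqrt{VB/m}+2VB/m\le4\sqrt{VB/m}.
\]
Combine this with~\eqref{eq:cert2}, let $\zeta\to0$, and note that $16\sqrt2<23$.\qed

\subsection{Proof of Theorem~\ref{thm:tight}}

\textbf{Step 0: The problem.}
Let $\X=[N]\cup\{x^0,x^1\}$ and $\varepsilon=1$. Logged designs are uniform on $[N]$, and labels are $\pm1$ with mean $f(x)$. The instance $\theta_0$ has $f=0$ on $[N]$, $f(x^0)=2$ and $f(x^1)=0$. For $\sigma\in\{\pm1\}^N$, the instance $\theta_\sigma$ has $f(i)=\sigma_i/3$, $f(x^0)=0$ and $f(x^1)=2$. Call the laws $P_0$ and $P_\sigma$. For ranking, $Q_\theta$ is the point mass on the pair $x^0,x^1$, with the better design first. In both tasks, every output $a$ satisfies
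\begin{equation}\label{eq:sum}
L(\theta_0,a)+L(\theta_\sigma,a)\ge1 .
\end{equation}

\textbf{Step 1: Part (i).}
Let $H=\sum_{j<l}\mathbf 1\{x_j=x_l\}y_jy_l$ and $t=\binom n2/N$. The mean of $H$ is $0$ under $P_0$ and $t/9$ under each $P_\sigma$. Each term has variance at most $1/N$. Two terms that share one index have covariance at most $1/(9N^2)$, and terms with disjoint indices are independent. For $n\le N$,
\[
\operatorname{Var}H\le t+\frac{n(n-1)(n-2)}{9N^2}\le2t .
\]
Prefer $x^1$ exactly when $H>t/18$. By Chebyshev's inequality, the risk is at most $648/t\le2592N/n^2$.

\textbf{Step 2: Part (ii).}
Take any certificate, and write $\|\cdot\|_0$ for its seminorm at $\theta_0$. Let $\kappa=\E\|\widehat P_m-P_0\|_0$ under $P_0$. Let $\xi_i$ be the signed measure with mass $1/2$ at $(i,1)$ and $-1/2$ at $(i,-1)$. Then $P_\sigma-P_0=\frac1{3N}\sum_i\sigma_i\xi_i$.

Let $Y_i$ be the sum of the labels observed at design $i$. Flipping all labels preserves the law of the sample and subtracts $\frac2m\sum_iY_i\xi_i$ from $\widehat P_m$. Hence $\kappa\ge\frac1m\E\|\sum_iY_i\xi_i\|_0$. The vector $(Y_i)$ has the same law as $(\sigma_i|Y_i|)$ with independent uniform signs $\sigma_i$. For $m\le N$, the event that design $i$ occurs exactly once gives
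\[
\E|Y_i|\ge\frac mN\Big(1-\frac1N\Big)^{m-1}\ge\frac m{3N}.
\]
The numbers $\E|Y_i|$ are all equal, so Jensen's inequality yields $\kappa\ge\E_\sigma\|P_\sigma-P_0\|_0$. Choose $\sigma$ with $\|P_\sigma-P_0\|_0\le\kappa$. Apply~\eqref{eq:cert} with $M=P_\sigma$ to both $\theta_0$ and $\theta_\sigma$. With~\eqref{eq:sum} this gives $1\le2\delta+\kappa$, and so $\delta+\kappa\ge1/2$.

\textbf{Step 3: Part (iii).}
Fix a plan. If $(\theta_0,\theta_0)$ is a conflict, then $\conf=\infty$. Otherwise~\eqref{eq:sum} and $\delta<1/2$ make every $(\theta_\sigma,\theta_0)$ a conflict. For any $g$, we have $P_0g^2\ge\frac1N\sum_i(\xi_ig)^2$. For uniform $\sigma$ it follows that
\[
\E e^{(P_\sigma-P_0)g}=\prod_i\cosh\frac{\xi_ig}{3N}\le\exp\frac{P_0g^2}{18N}.
\]
So this pair is $N$-confusing.\qed

\subsection{Proof of Theorem~\ref{thm:dim}}

Every difference $\Delta=p_\theta-p_{\theta'}$ satisfies $|\Delta|\le b$, $\|\Delta\|^2\le b\,\nu|\Delta|\le2b$, and $(P_\theta-P_{\theta'})g=\langle\Delta,g\rangle$.

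\textbf{Step 1: Part (i).}
Run the method of Section~\ref{sec:method} with a plan that attains $d(\delta)$. Since $k>d(\delta)$, the list stops with fewer than $2^k$ contrasts. When it stops, the difference of every conflict has $|\langle\Delta,\Delta_i\rangle|>1/k$ for some $i$. By Hoeffding's inequality, with probability at least $1-2^{k+1}\exp(-n/(8b^2k^2))\ge1-\eta$, all contrasts satisfy $|\widehat P_n\Delta_i-P_\theta\Delta_i|\le1/(2k)$. On this event the true instance is feasible, so $|\langle p_\theta-p_{\hat\theta},\Delta_i\rangle|\le1/k$ for all $i$. Hence $(\theta,\hat\theta)$ is not a conflict, and the loss is at most $\delta$.

\textbf{Step 2: Few differences correlate with one function.}
For part (ii), let $A$ have risk at most $\delta$. Take $2^k$ pairs in $\C_{\delta+\eta}(\pi_A)$ whose differences satisfy $|\langle\Delta_i,\Delta_j\rangle|\le1/k$ for $i\ne j$. Say that $g$ \emph{detects} $i$ if $|\langle\Delta_i,g\rangle|>\sqrt{2/k}\,\|g\|$. We use the counting argument of \citet{szorenyi}. If $g$ detects $r\ge1$ indices, then summing over them with suitable signs gives
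\[
\frac{2r^2}k<\Big\|\sum\pm\Delta_i\Big\|^2\le2br+\frac{r^2}k .
\]
So $r<2bk$.

\textbf{Step 3: Part (ii).}
Put $n_\alpha=\min\{n/\alpha,n^2\}\ge n$. For each of the pairs, $M_t\ge\alpha\nu$ and $|g_w|\le n$. Hence $\E_{w\sim\lambda_{\theta_i,M_t}}\|g_w\|^2\le n_\alpha$ and $|\langle\Delta_i,g_w\rangle|\le2n$. By~\eqref{eq:rep} and~\eqref{eq:gap}, every $i$ satisfies
\[
\eta<\sqrt{2n_\alpha/k}+2n\Lambda\cdot\lambda_0\{w:g_w\text{ detects }i\}.
\]
Averaging over $i$ and using Step 2 gives $\eta<\sqrt{2n_\alpha/k}+4n\Lambda bk\,2^{-k}$.

If $k\le8n_\alpha/\eta^2$, we are done. Otherwise the first term is below $\eta/2$, and $k>8$. Then $2^{k/2}\le2^k/k<8n\Lambda b/\eta$, so
\[
k<2\log_2(8n/\eta)+(4n+2)\log_2b+2\log_2J\le8n/\eta^2+6n\log_2b+2\log_2J .
\]
This proves the claim.\qed

\subsection{Proof of Theorem~\ref{thm:memo}}

\textbf{Step 0: The problems.}
For $u,c\in\mathbb F_2^4$, put $\chi_u(c)=(-1)^{u\cdot c}$ and $\beta(c)=(-1)^{c^{(1)}c^{(2)}+c^{(3)}c^{(4)}}$. The function $\beta$ is bent: factoring over the two pairs of coordinates gives $|\E_c\beta(c)\chi_u(c)|=1/4$ for every $u$.

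Instances are indexed by $\theta=(c_1,\dots,c_N)\in(\mathbb F_2^4)^N$. Logged designs are uniform on the $16N$ pairs $(i,u)$, and labels are exact. We call $i$ the \emph{block}. In the first problem $f_\theta(i,u)=\chi_u(c_i)$, and in the second $f_\theta(i,u)=\beta(c_i)\chi_u(c_i)$. There are also $30N$ \emph{candidates} $(i,u,s)$, with $u\ne0$ and $s=\pm1$. In both problems a candidate has value $3$ if $\chi_u(c_i)=s$, and value $0$ otherwise. With $\varepsilon=1$, the near-optimal designs are the candidates of value $3$. By orthogonality of characters, both problems have $\langle f_\theta,f_{\theta'}\rangle_{L^2(\mu)}=|\{i:c_i=c_i'\}|/N$.

\textbf{Step 1: The first problem.}
Given one record $((i,u),y)$, output $(i,u,y)$ if $u\ne0$, and a uniform candidate otherwise. The risk is $1/32$.

For ranking, let $Q_\theta$ be uniform on the $(15N)^2$ pairs of a near-optimal and a suboptimal candidate. Take the uniform prior, assume $n<N$, and condition on the data and the surrogate. Consider two candidates in different unobserved blocks. Each of their two orders lies in the support of $Q_\theta$ with probability $1/4$, and the surrogate errs on at least one order. There are at least $450(N-n)(N-n-1)$ such unordered pairs. So the risk is at least
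\[
\frac{(N-n)(N-n-1)}{2N^2}\ge\frac12-\frac{n+1}N .
\]

\textbf{Step 2: The second problem.}
Take the uniform prior. With probability at least $1-n^2/(2N)\ge17/18$, the records lie in distinct blocks. The posterior of each $c_i$ is then uniform, or proportional to $1+y\beta(c)\chi_{u'}(c)$ for the single record $((i,u'),y)$ in its block. For $u\ne0$, the posterior mean of $\chi_u(c_i)$ has absolute value at most $(1/4)/(3/4)=1/3$. Every design is therefore suboptimal with posterior probability at least $1/3$, and the risk is at least $17/54>0.3$.\qed

\subsection{Proof of Theorem~\ref{thm:infl}}

The proofs of Theorem~\ref{thm:char}(ii) and Theorem~\ref{thm:pt} use only the risk of $A$ and the conclusion of Lemma~\ref{lem:rep}. It suffices to establish that conclusion with $V=8Kn\log|\X|$ and $\Lambda=|\X|b^{2n}$.

\textbf{Step 1: The family.}
Let $U_N^x$ be the subsample average of $T_x(S)=\Pr[A(S)=x\mid S]$. Then $U_N=(U_N^x)_{x\in\X}$ is a distribution on $\X$. Take a uniform choice of indices that uses the last index $N$, and replace that index by a uniform unused index in $[N-1]$. The result is a uniform choice from $[N-1]$. The influence bound therefore gives $U_{N-1}^x/K\le W^x\le KU_{N-1}^x$ in~\eqref{eq:split}.

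For $w=(x,N,u)$, put $\rho_w(z)=U_N^x(u,z)/U_{N-1}^x(u)$, with $0/0=1$, and $g_w=N(\rho_w-1)$. Then $1/K\le\rho_w\le K$ and $|g_w|\le nK\le V$. Under $\lambda_{\theta,M}$, draw $N$ uniformly from $\{n+1,\dots,2n\}$, then $u\sim M^{N-1}$, and then $x\sim U_{N-1}(u)$. Under $\lambda_0$, draw $N$ and $x$ uniformly and $u\sim\nu^{N-1}$. Then $\lambda_{\theta,M}\le\Lambda\lambda_0$. By~\eqref{eq:deriv},
\[
\frac d{dt}r_\theta(M_t)=\E_{w\sim\lambda_{\theta,M_t}}\big[L(\theta,x)\,(P-P')g_w\big],
\]
which implies~\eqref{eq:rep}.

\textbf{Step 2: The variance.}
For $0<\rho\le K$, we have $\rho-1-\log\rho=\int_1^\rho\frac{s-1}s\,ds\ge\frac{(\rho-1)^2}{2K}$. Since $\sum_xU_{N-1}^x(\rho_w-1)=0$, it follows that
\[
\sum_xU_{N-1}^x(\rho_w-1)^2\le2K\sum_xU_{N-1}^x\log\frac{U_{N-1}^x}{U_N^x}.
\]
As in Step 3 of the proof of Lemma~\ref{lem:rep}, symmetry gives $\E[U_{N-1}^x\log U_N^x]=\E[U_N^x\log U_N^x]$ under $M^N$. So the right side has mean $2K\,\E[\mathrm H(U_N)-\mathrm H(U_{N-1})]$, where $\mathrm H$ is Shannon entropy. These entropy differences telescope to at most $\log|\X|$. Hence
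\[
\E_{w\sim\lambda_{\theta,M}}Mg_w^2\le\frac{(2n)^2}n\cdot2K\log|\X|=V ,
\]
which completes the proof.\qed

\end{document}
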